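\documentclass[preprint,number]{elsarticle}

\usepackage{amsthm,amssymb,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}

\begin{document}

\begin{frontmatter}
\title{Characterizing cycle completable graphs in two lemmata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Six graph-theoretic descriptions of the cycle completable graphs were given a matrix-free proof of equivalence by Chudnovsky and McInnis. We give a simpler proof, which imports only textbook facts about chordal graphs and treewidth. One extremal choice finds the forbidden induced subgraphs, and one induction on cutsets of size at most two builds the chordal supergraph.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{Introduction}

The \emph{cycle completable} graphs are the patterns for which certain matrix completion problems can be decided on cliques and induced cycles alone \cite{BJL,JJK}. Theorem \ref{main} lists their structural descriptions, labeled as in \cite{CM}. Section \ref{Definitions} fixes the terminology, and Section \ref{Characterizing} contains the proof.

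\begin{thm}\label{main}
For every graph $G$, these six conditions are equivalent:
\end{thm}
\begin{enumerate}
\item[(1)] $G$ has no induced subgraph equal to or built from one of $\widehat W_4,W_5,W_6,\dots$.
\item[(2)] Each induced subgraph of $G$ with no $K_4$ subgraph is series-parallel.
\item[($\alpha$)] No member of $\mathcal F$ is an induced subgraph of $G$.
\item[(A)] $G$ can be assembled by clique-sums from chordal graphs and series-parallel graphs.
\item[(B)] Some ordering of $V(G)$ is a mixed elimination ordering.
\item[(3)] Edges can be added to $G$ to make it chordal without creating a new $K_4$.
\end{enumerate}

Barrett, Johnson, and Loewy \cite{BJL} proved (1), (2), and (3) equivalent by way of a matrix condition, and Johnson and McKee \cite{JM} added (A) and (B). The simplest earlier proof that we know is due to Chudnovsky and McInnis \cite{CM}, who added $(\alpha)$. It has two substantial steps. The first, $(\alpha)\rightarrow(2)$, is quoted from L\'ev\^eque, Maffray, and Trotignon \cite[Lemma 2.2]{LMT}, who go through the three positions of a chord in a minimal subdivision of $K_4$, and in two of them the positions of a second chord. The second, $(2)\rightarrow(A)$, is a separate three-case analysis of the paths leaving a maximum clique \cite[Lemma 3.2]{CM}. That proof also quotes $(A)\rightarrow(B)\rightarrow(3)$ from \cite{JM}.

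We start from a hole instead of a clique or a subdivision of $K_4$, and pass through the following condition.
\begin{enumerate}
\item[($\beta$)] If $C$ is a hole of $G$ and $D$ is a connected set of vertices disjoint from $C$, then at most two vertices of $C$ have a neighbor in $D$.
\end{enumerate}
Both of the analyses above then become unnecessary. For $(\alpha)\rightarrow(\beta)$, a one-line count shows that a smallest violation of $(\beta)$ is a wheel or has at most four attachments, and the members of $\mathcal F$ can be read off from there (Lemma \ref{find}). For $(\beta)\rightarrow(3)$, any hole immediately gives a cutset of size at most two, on which we induct (Lemma \ref{fill}). Large cliques need no treatment of their own, because the induction stops at chordal graphs. Each remaining implication takes a few lines, and we include them all. Even the theorem that graphs with no $K_4$ minor have treewidth at most two is a consequence of the proof, not an input to it.

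Condition $(\beta)$ is not new: McKee \cite{M} characterizes the cycle completable graphs by it, in the language of bridges.\footnote{We have seen only the abstract of \cite{M}, and we use no result from it. Our account of \cite{BJL,JM} follows \cite{CM}.} Our contribution is the pair of direct arguments that make it a route to all of Theorem \ref{main}. The devices in them are familiar. Private neighbors of removable vertices appear, for example, in the proof of \cite[Lemma 5.1]{LMT}, and replacing one side of a two-vertex cutset by an edge is classical. The first step of Lemma \ref{fill} is an easy relative of a result of Dallard, Milani\v c, and \v Storgel \cite{DMS}: a $3$-connected graph with no induced minor $W_5$ (their $W_4$) is chordal. The arguments for $(2)\rightarrow(1)\rightarrow(\alpha)$ and those concerning (A) and (B) are, with small changes, those of \cite{CM}.

The arguments concerning (A) and (B) also give the second theorem of \cite{CM}, which describes the \emph{$k$-quasichordal} graphs. We record this in Section \ref{Generalizing} for completeness.

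\begin{thm}\label{general}
For every graph $G$ and every $k\geq1$, these three conditions are equivalent:
\end{thm}
\begin{enumerate}
\item[$(A_k)$] $G$ can be assembled by clique-sums from complete graphs and graphs of treewidth at most $k$.
\item[$(B_k)$] Some ordering of $V(G)$ is a $k$-blended elimination ordering.
\item[$(3_k)$] Edges can be added to $G$ to make it chordal without creating a new $K_{k+2}$.
\end{enumerate}

\section{Definitions}\label{Definitions}

All graphs are finite and simple. We write $G|_X$ for the subgraph induced on $X$, and call $X$ \emph{connected} if $G|_X$ is. Paths and cycles are identified with their vertex sets when convenient. A \emph{clique} is a set of pairwise adjacent vertices, and a \emph{cutset} is a set $S$ for which $G\setminus S$ is disconnected; either may be empty. A \emph{hole} is an induced cycle on at least four vertices. A graph is \emph{chordal} if it has no hole, and \emph{series-parallel} if it has no $K_4$ minor. If $G=G_1\cup G_2$, where $G_1,G_2$ are induced subgraphs meeting in a clique, then $G$ is their \emph{clique-sum}.

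Let $C$ be a hole and $D$ a set of vertices disjoint from it. The \emph{attachments} of $D$ are the vertices of $C$ with a neighbor in $D$. We call $(C,D)$ a \emph{bad pair} if $D$ is connected and has at least three attachments. Thus $(\beta)$ says that there is no bad pair.

A \emph{wheel} is a hole together with one further vertex, the \emph{hub}, that has at least three neighbors on it. For $n\geq5$, $W_n$ is the $n$-vertex wheel whose hub has degree $n-1$. The five-vertex wheel whose hub has degree three is $\widehat W_4$; it is $K_4$ with one edge subdivided once. A \emph{prism} is the union of two disjoint triangles and three disjoint paths that match the vertices of one with those of the other.

A \emph{vertex partition} replaces a vertex $v$ by two adjacent vertices and joins each former neighbor of $v$ to exactly one of them. The graphs \emph{built from} $J$ are those obtained from $J$ by zero or more vertex partitions. The family $\mathcal F$ consists of the wheels, the prisms, $K_{3,3}$, and the graphs built from $\widehat W_4$. Subdividing an edge of any of these graphs is a vertex partition. In particular, $\mathcal F$ contains every \emph{proper} subdivision of $K_4$, meaning every one except $K_4$ itself.

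A \emph{tree decomposition} of $G$ assigns a \emph{bag} of vertices to each node of a tree, so that every edge lies in a bag and the nodes whose bags contain any given vertex form a nonempty subtree. The \emph{treewidth} of $G$ is at most $k$ if this can be done with bags of size at most $k+1$. A vertex ordering is a \emph{perfect elimination ordering} if the later neighbors of each vertex form a clique. We use the following textbook facts \cite{D,FG,Gav}.
\begin{itemize}
\item A graph is chordal if and only if it has a perfect elimination ordering, and if and only if it has a tree decomposition whose bags are cliques.
\item A graph of treewidth at most two has no $K_4$ minor.
\item In a tree decomposition, the bags of any subtree form a tree decomposition of the subgraph induced on their union.
\end{itemize}

Call $X\subseteq V(G)$ \emph{permitted} if $|X|\leq3$ or $X$ is a clique of $G$. A \emph{good completion} of $G$ is a chordal supergraph on $V(G)$ all of whose cliques are permitted. Condition (3) says exactly that $G$ has a good completion. Observe that
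\begin{itemize}
\item[$(*)$] if $G$ is a clique-sum of $G_1$ and $G_2$, and these have good completions $H_1$ and $H_2$, then $H_1\cup H_2$ is a good completion of $G$.
\end{itemize}
Indeed, $H_1\cup H_2$ is a clique-sum too, and every hole or clique of a clique-sum lies in one summand.

Given an ordering $\pi$ of $V(G)$, visit the vertices in that order, each time adding the edges needed to make the current later neighbors of the visited vertex a clique. The result is the \emph{fill-in graph} $G_\pi$. Let $N_\pi^+[v]$ consist of $v$ and its later neighbors in $G_\pi$. We call $\pi$ a \emph{$k$-blended elimination ordering} if each $N_\pi^+[v]$ is a clique of $G$ or has at most $k+1$ vertices. A \emph{mixed elimination ordering} is a $2$-blended one, that is, one in which each $N_\pi^+[v]$ is permitted.\footnote{In \cite{CM}, (B) is treated as the case $k=2$ of $(B_k)$, but the printed definition asks only that $N_\pi^+[v]\setminus\{v\}$ be a clique of $G$. The vertex $v$ has to be included. Otherwise $\widehat W_4$ would qualify, by listing first its vertex of degree two and then a neighbor of that vertex.}

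\section{Characterizing}\label{Characterizing}

\begin{lmm}\label{find}
If $G$ has a bad pair, then some induced subgraph of $G$ is a wheel, a prism, $K_{3,3}$, or a proper subdivision of $K_4$.
\end{lmm}

\begin{proof}
Choose a bad pair $(C,D)$ with $|C\cup D|$ minimum and, subject to that, with the number $m$ of attachments maximum. If $|D|=1$, then $C\cup D$ induces a wheel. Otherwise, let $p,q$ be two leaves of a spanning tree of $G|_D$, and let $P$ be a shortest path between them in $G|_D$.

Call an attachment \emph{private} to $v\in D$ if $v$ is its only neighbor in $D$. The set $D\setminus\{p\}$ is connected, so by minimality it has at most two attachments. Hence at least $m-2$ attachments are private to $p$, and likewise to $q$. Therefore $2(m-2)\leq m$, and $m$ is $3$ or $4$.

\emph{Case $m=3$.} Name the attachments $x,y,z$, with $x$ private to $p$ and $y$ private to $q$. Let $R$ be the path of $C\setminus\{z\}$ from $x$ to $y$. The only edges between $R$ and $D$ are $xp$ and $yq$, so $R\cup P$ induces a hole $C'$. Let $Q$ be a shortest path from $z$ to $P$ in $G|_{D\cup\{z\}}$, and let $w\in P$ be its last vertex. The set
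\[
D'=(C\setminus R)\cup(Q\setminus\{w\})
\]
is connected, being the union of two paths that contain $z$. It is disjoint from $C'$ and has $x,y,w$ among its attachments on $C'$. So $(C',D')$ is a bad pair inside $C\cup D$, and by the choice of $(C,D)$ it has no fourth attachment. In particular, there is no edge between $Q\setminus\{w\}$ and $P\setminus\{w\}$. As $P$ and $Q$ are induced paths, the graph induced on $C\cup P\cup Q$ consists of $C$ and three paths from $w$ to $x,y,z$ that share only $w$. This is a proper subdivision of $K_4$.

\emph{Case $m=4$.} Two attachments are private to $p$ and the other two to $q$. So $C\cup P$ induces a subdivision of a graph $J$, where $J=K_{3,3}$ if the two pairs alternate around $C$, and $J$ is the six-vertex prism if they do not. We have an induced $K_{3,3}$ or prism unless some edge $e$ of $K_{3,3}$, or some edge $e$ in a triangle of the prism, has been subdivided. In that event, delete the vertices subdividing $e$. What remains is an induced subdivision of $J-e$, and $J-e$ is $K_4$ with two edges subdivided.
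\end{proof}

\begin{lmm}\label{fill}
If $G$ has no bad pair, then $G$ has a good completion.
\end{lmm}

\begin{proof}
We induct on $|V(G)|$. A chordal graph is its own good completion, so let $C$ be a hole of $G$. Then $G$ has a cutset of size at most two: take the attachments of a component of $G\setminus C$ or, if $G=C$, two nonadjacent vertices. Let $S$ be a smallest cutset, and write $G=G_1\cup G_2$, where $G_1,G_2$ are proper induced subgraphs meeting in $S$. If $S$ is a clique, induction and $(*)$ finish the proof.

Otherwise $S=\{x,y\}$ with $x,y$ nonadjacent. By the choice of $S$, both $x$ and $y$ have neighbors in every component of $G\setminus S$, so $G_2$ contains an induced path $P$ from $x$ to $y$. The interior of $P$ is nonempty and has no neighbor in $G_1\setminus S$. This has two consequences.
\begin{itemize}
\item \emph{$G_1+xy$ has no bad pair.} Such a pair $(C',D)$ would have to contain both $x$ and $y$, as $G$ has no bad pair. If both lie on $C'$, replace the edge $xy$ of $C'$ by $P$. If not, add the interior of $P$ to $D$. Either way we would get a bad pair in $G$.
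\item \emph{No $K_4$ of $G_1+xy$ uses the edge $xy$.} If $\{x,y,a,b\}$ were one, then $P\cup\{a\}$ would induce a hole of $G$ on which $\{b\}$ has the attachments $x,y,a$.
\end{itemize}
By symmetry, the same holds for $G_2+xy$. Now $G+xy$ is a clique-sum of $G_1+xy$ and $G_2+xy$, so by induction and $(*)$ it has a good completion $H$. Every $K_4$ of $H$ is a $K_4$ of $G+xy$, hence of some $G_i+xy$, hence of $G$. Thus $H$ is a good completion of $G$.
\end{proof}

\begin{proof}[\rm\bf Proof of Theorem \ref{main}]
We first close the cycle $(\alpha)\rightarrow(\beta)\rightarrow(3)\rightarrow(2)\rightarrow(1)\rightarrow(\alpha)$, and then tie (A) and (B) to (3).

$(\alpha)\rightarrow(\beta)\rightarrow(3)$. These are Lemmata \ref{find} and \ref{fill}.

$(3)\rightarrow(2)$. Let $H$ be a good completion. If $G|_X$ has no $K_4$ subgraph, neither does the chordal graph $H|_X$. So $H|_X$ has treewidth at most two, and its subgraph $G|_X$ is series-parallel.

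$(2)\rightarrow(1)$. A wheel has a $K_4$ minor and no $K_4$ subgraph, so it is enough to see that a vertex partition preserves both properties. Contracting the new edge undoes the partition, so the minor persists. The new edge lies in no triangle, so any $K_4$ subgraph of the new graph would survive that contraction.

$(1)\rightarrow(\alpha)$. Every member of $\mathcal F$ is built from one of $\widehat W_4,W_5,W_6,\dots$. Indeed, a wheel whose hub has degree $d$ is a subdivision of $\widehat W_4$ if $d=3$, and of $W_{d+1}$ if $d\geq4$. Partitioning the hub of $W_5$ so that its neighbors are split into opposite pairs gives $K_{3,3}$. Splitting them into adjacent pairs gives the six-vertex prism, of which every prism is a subdivision.

$(A)\rightarrow(3)$. Chordal graphs satisfy (3). Series-parallel graphs satisfy (2), and therefore (3) by the cycle just closed. Now apply $(*)$.

$(3)\rightarrow(A)$. A tree decomposition of a good completion into cliques is a tree decomposition of $G$ with permitted bags. Call a bag \emph{small} if it has at most three vertices; the other bags are cliques of $G$. Merge each maximal subtree of small bags into a single bag, which induces a subgraph of $G$ of treewidth at most two. Every remaining tree edge has a clique of $G$ at one end, so adjacent bags now meet in cliques of $G$. Removing leaves one at a time exhibits $G$ as an iterated clique-sum of the subgraphs induced on the bags, and each of these is complete or series-parallel.

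$(3)\rightarrow(B)$. Let $\pi$ be a perfect elimination ordering of a good completion $H$. By induction along $\pi$, every edge added in forming $G_\pi$ belongs to $H$. Hence each $N_\pi^+[v]$ is a clique of $H$, and so is permitted.

$(B)\rightarrow(3)$. Let $\pi$ be a mixed elimination ordering. By construction it is a perfect elimination ordering of $G_\pi$, which is therefore chordal. A clique of $G_\pi$ with first vertex $v$ lies in the permitted set $N_\pi^+[v]$, and so is permitted.
\end{proof}

\section{Generalizing}\label{Generalizing}

In $(*)$ and in the last three paragraphs above, the number three serves only as a threshold.

\begin{proof}[\rm\bf Proof of Theorem \ref{general}]
Replace three by $k+1$ in the definitions of ``permitted'' and ``small.'' Then $(3_k)$ says that $G$ has a good completion, and $(B_k)$ says that for some $\pi$ every $N_\pi^+[v]$ is permitted. Merged bags now induce subgraphs of treewidth at most $k$, so those three paragraphs prove $(3_k)\rightarrow(A_k)$ and $(3_k)\leftrightarrow(B_k)$.

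For $(A_k)\rightarrow(3_k)$, it suffices by $(*)$ to treat the summands. A complete graph is its own good completion. For a graph of treewidth at most $k$, take a tree decomposition with bags of size at most $k+1$ and make each bag a clique. The result is chordal and still has treewidth at most $k$, so it contains no $K_{k+2}$.
\end{proof}

\end{document}
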